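# Sharp error bounds for a Bregman projection method with powers of the norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection method of Butnariu, Iusem and Resmerita for linear equations with a Bochner integrable kernel, assuming that the solution satisfies the standard source condition. In an infinite dimensional Hilbert space, with the Bregman distance of $\|x\|^r$, the worst error after $N$ steps has the exact order $N^{-\alpha/\max(1,r-1)}$, where $\alpha=0.182\ldots$ is Sil'nichenko's exponent. No infinite dimensional uniformly convex and smooth space gives a better order. For $r=2$, the exponent $\alpha$ is attained in $L^2[0,1]$ by a single Fredholm equation with a $C^\infty$ kernel. For $r=2$ in $\ell^2$, with $L^1$ noise of size $\delta$, the best accuracy that a stopping rule can guarantee uniformly over normalized problems has order $\delta^{0.267\ldots}$, instead of $\delta^{1/2}$.

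**Keywords:** Bregman projection, Duality mapping, Fredholm equation of the first kind, Source condition, Rate of convergence.

## 1 Introduction

Let $X$ be a real Banach space which is uniformly convex and smooth, let $r\in(1,\infty)$, and put $q=r/(r-1)$. We write $J_r$ for the derivative of $\|x\|^r/r$. Its inverse $J_r^*$ is the derivative of $\|\xi\|_*^q/q$. A Bochner integrable function $K:\Omega\to X^*$ on a probability space $(\Omega,\mu)$ determines operators $T:X\to L^1$ and $T^*:L^\infty\to X^*$ by

$$Tx=\langle K(\cdot),x\rangle,\qquad T^*w=\int_\Omega wK\,d\mu .$$

For solving $Tx=h$, Butnariu, Iusem and Resmerita [2, Theorem 3] proposed the iteration

$$x^{k+1}=J_r^*(J_rx^k-\tau_kg_k),\qquad g_k=T^*\operatorname{sign}(Tx^k-h),\tag{1}$$

where $\tau_k>0$ is determined by

$$\langle g_k,x^k-x^{k+1}\rangle=\rho_k:=\|Tx^k-h\|_1 .$$

Each step is a Bregman projection onto a half space. If $g_k=0$, the process stops and we continue the sequence as a constant. For solvable equations, it is proved in [2] that the iterates are bounded and that their weak accumulation points are solutions. No error estimate is given there, but the reported experiments stabilize after a few steps. We ask how far this result can be strengthened quantitatively.

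Since the equation is generally ill posed, an error estimate requires an assumption on the solution. We use the usual *source condition* (see [1]):

$$T\bar x=h,\qquad J_rx^0-J_r\bar x=T^*w\quad\text{for some }w\in L^\infty.\tag{2}$$

A problem satisfying (2) is called *normalized* if $\int\|K\|_*\,d\mu$, $\|w\|_\infty$ and $\|\bar x\|$ are at most $1$. This can always be arranged: multiplying $(K,h)$ by a positive number does not change the iterates, while multiplying $(x^0,\bar x,h)$ rescales them. Define

$$W_N(X,r)=\sup\{\|x^N-\bar x\|:\text{the problem is normalized}\},\qquad N\ge1.$$

Our estimates involve the positive root $\gamma=1.152\ldots$ of the equation

$$\lambda^{\gamma+2}=\gamma+1,\qquad\text{where }\lambda=\frac{(\gamma+1)^2}{\gamma(\gamma+2)}.\tag{3}$$

The function $(\gamma+2)\log\lambda-\log(\gamma+1)$ is strictly decreasing and changes sign in $(1.15,1.16)$. Thus the root is unique, $1.27<\lambda<1.28$, and (3) gives

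$$\gamma(\lambda-1)+\gamma\lambda^{-\gamma-1}=1.\tag{4}$$

We put

$$\alpha=\frac{\gamma}{2(\gamma+2)}=0.182\ldots,\qquad \alpha_r=\frac{\alpha}{\max(1,r-1)},\qquad \beta=\frac{\gamma}{2(\gamma+1)}=0.267\ldots$$

The number $\alpha$ comes from the theory of matching pursuit, which at each step projects along the best of a given set of unit vectors in a Hilbert space. For that algorithm, the exponent $1/6$ of DeVore and Temlyakov [3] was improved by Konyagin and Temlyakov [9], and then raised to $\alpha$ by Sil'nichenko [13]. Following Livshits and Temlyakov [11] and Livshits [10], Klusowski and Siegel [8] constructed, for each $\varepsilon>0$, an example with error at least $cN^{-\alpha-\varepsilon}$. This is the closest earlier result. Its directions form a noncompact, asymptotically orthonormal sequence. The directions in (1) lie in a compact set, are not normalized, and must be produced by the signs of the residuals, so a different construction is needed.

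In Banach spaces, Ganichev and Kalton [6] proved convergence of the related dual greedy algorithm for a class of spaces containing $L^p$, $1<p<\infty$. Schöpfer, Louis and Schuster [12] proved strong convergence of Landweber type iterations with other step sizes. Rates under a source condition are known for Landweber type methods with data in a Hilbert space (see [5], [7]). We know of no earlier sharp error estimate for (1).

We prove that $W_N(X,r)$ has order at most $N^{-\alpha_r}$ in Hilbert spaces (Theorem 1), and at least $N^{-\alpha_r}$ whenever $X$ is infinite dimensional (Theorem 4). There is no loss of $\varepsilon$ in the exponent. In a Hilbert space with $r=2$, each individual problem satisfying (2) has error $o(N^{-\alpha})$ (Theorem 2), and nothing more can be guaranteed even for $C^\infty$ kernels (Theorem 3). In the same setting, $\beta$ is the exact worst case exponent for noisy data (Theorems 2 and 5).

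Unless stated otherwise, $c$ and $C$ denote positive constants depending at most on $r$, and $u\asymp v$ means $cv\le u\le Cv$.

## 2 Upper bounds for the powers of a Hilbert norm

Throughout this section $X$ is a Hilbert space. For a normalized problem we write

$$\xi_k=J_rx^k,\qquad \bar\xi=J_r\bar x,\qquad y_k=\xi_k-\bar\xi,\qquad t_k=1+\tau_0+\dots+\tau_{k-1}.$$

The set $Z=\{T^*w:\|w\|_\infty\le1\}$ is convex, symmetric and contained in the unit ball, and $\max_{g\in Z}\langle g,x\rangle=\|Tx\|_1$. It is totally bounded, since $K$ is a limit in mean of simple functions. By (1) and (2),

$$y_k\in t_kZ,\qquad y_j-y_k\in(t_k-t_j)Z\quad(j\le k).\tag{5}$$

The idea of comparing two distant iterates by means of such inclusions is due to [9] and [13]. We put it in a form which tolerates both a nonquadratic Bregman distance and noise.

**Theorem 1.** *If $X$ is a Hilbert space and $r\in(1,\infty)$, then $W_N(X,r)\le CN^{-\alpha_r}$ for all $N\geq 1$.*

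**Proof.** The Hessian of $\|\xi\|^q/q$ is comparable to $\|\xi\|^{q-2}I$. Taylor's formula therefore gives the standard estimate

$$D(\xi,\eta):=\frac{\|\xi\|^q-\|\eta\|^q}{q}-\langle J_r^*\eta,\xi-\eta\rangle\asymp(\|\xi\|+\|\eta\|)^{q-2}\|\xi-\eta\|^2 .\tag{6}$$

Let $b=\|\bar\xi\|$ and define

$$\Psi(y)=\big(b^q+qD(\bar\xi+y,\bar\xi)\big)^{2/q}-b^2,\qquad p=\tfrac12\nabla\Psi,\qquad a_k=\Psi(y_k).$$

If $r=2$ or $b=0$, then $\Psi(y)=\|y\|^2$ and $p(y)=y$. In all cases, $p(y_k)$ is a positive multiple of $x^k-\bar x$. Hence

$$F_k:=\langle g_k,p(y_k)\rangle=\max_{g\in Z}\langle g,p(y_k)\rangle,\qquad\langle g_k,p(y_{k+1})\rangle=0,\tag{7}$$

and $\Psi$ decreases along the segment from $y_k$ to $y_{k+1}$. Moreover,

$$D(\xi_k,\bar\xi)-D(\xi_{k+1},\bar\xi)=D(\xi_k,\xi_{k+1}),\qquad \tau_k\rho_k=D(\xi_k,\xi_{k+1})+D(\xi_{k+1},\xi_k).$$

Put $m_k=b+\|y_k\|$ and $n_k=\|\xi_k\|+\|\xi_{k+1}\|$. By (6), $b^q+qD(\xi_k,\bar\xi)\asymp m_k^q$, so $F_k\asymp m_k^{2-q}\rho_k$. Also, $u^{2/q}-v^{2/q}\asymp u^{2/q-1}(u-v)$ for $0\le v<u$. These facts give $\Psi(y)\asymp\|y\|^2\asymp\langle y,p(y)\rangle$ and, together with (5),

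$$a_k\le Ct_kF_k,\qquad a_k-a_{k+1}\asymp\tau_kF_k,\qquad F_k\le C(n_k/m_k)^{q-2}\tau_k.\tag{8}$$

In particular, the process can stop only at $\bar x$. We consider only steps made before it stops.

*Claim 1. For every $n$, we have $a_n\le Ct_n^{-\gamma}$.*

Let $a(t)$ be the piecewise affine function on $[1,t_n]$ with $a(t_k)=a_k$. Denote its slope on $(t_k,t_{k+1})$ by $-G_k$, so that $G_k\asymp F_k$. For $1\le s\le t_n/\lambda$, let

$$V(s)=(\lambda-1)s^\gamma a(s)+\lambda^{-1}s^\gamma a(\lambda s)-\gamma\lambda^{-\gamma-1}\int_s^{\lambda s}u^{\gamma-1}a(u)\,du .$$

By (4) and the monotonicity of $a$,

$$(\gamma^{-1}-\lambda^{-1})\,s^\gamma a(s)\le V(s)\le2s^\gamma a(s),\tag{9}$$

where the first constant is positive. Differentiation and (4) give, almost everywhere,

$$s^{1-\gamma}V'(s)=a(s)+(\lambda-1)sa'(s)+sa'(\lambda s).$$

If $s\in(t_j,t_{j+1})$ and $\lambda s\in(t_k,t_{k+1})$, then $a(s)=a_j-(s-t_j)G_j$, and therefore

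$$s^{1-\gamma}V'(s)\le a_j-(t_k-t_j)G_j-t_jG_k.\tag{10}$$

Suppose first that $r=2$ or $b=0$. Then $G_k=F_k$, and (5) and (7) yield

$$a_j=\langle y_j,y_j-y_k\rangle+\langle y_k,y_j\rangle\le(t_k-t_j)F_j+t_jF_k.\tag{11}$$

Thus $V$ is nonincreasing. Since $a_0\le C$, the claim follows from (9) at $s=t_n/\lambda$; it is trivial when $t_n<\lambda$.

Now let $b>0$ and $\nu=\min(1,q-1)$. Whenever $\epsilon=\min(\|y\|/b,\,b/\|y\|)^\nu$ is sufficiently small, we have

$$\Psi(y)=(1+O(\epsilon))\langle By,y\rangle,\qquad \|p(y)-By\|\le C\epsilon\|y\|,\qquad\|p'(y)-B\|\le C\epsilon.\tag{12}$$

Here $B=I+(q-2)b^{-2}\bar\xi\otimes\bar\xi$ for small $\|y\|/b$, and $B=I$ for large $\|y\|/b$. To verify this, scale to $b=1$. The first case is Taylor's formula at $0$. In the second, put $\eta=1/\|y\|$ and observe that

$$\eta^2\big(\Psi(v/\eta)+1\big)=\big(\|v+\eta\bar\xi\|^q-q\eta^{q-1}\langle\bar\xi,v\rangle\big)^{2/q}$$

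differs from $\|v\|^2$ by $O(\eta^\nu)$ in the $C^2$ norm near the unit sphere.

By (8), $t_{k+1}\le Ct_k$ and $a(t)\le-Cta'(t)$. The latter means that $t^\vartheta a(t)$ is nonincreasing for some $\vartheta=\vartheta(r)>0$. Let $t_*\in[1,t_n]$ be the point where $a$ is closest to $b^2$, and put

$$\epsilon(S)=\min(S/t_*,\,t_*/S)^{\vartheta\nu/2}.$$

Suppose that $[S,\lambda^2S]\subset[1,t_n]$ and that $\epsilon(S)$ is smaller than a suitable constant. Every interval $[t_k,t_{k+1}]$ meeting $[S,\lambda^2S]$ has endpoints comparable to $S$. Consequently, (12) holds on all the corresponding segments $[y_k,y_{k+1}]$, with the same $B$ and with $\epsilon\le C\epsilon(S)$.

For such a step, put $d=y_k-y_{k+1}$. By (7) and Taylor's formula at $y_{k+1}$, both $\tau_kF_k$ and $\tau_kG_k$ equal $(1+O(\epsilon(S)))\langle Bd,d\rangle$. Repeating (11) with the inner product $\langle B\cdot,\cdot\rangle$, and using $\|y_k\|\le C\|y_j\|$, we obtain

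$$a_j\le(1+C\epsilon(S))\big[(t_k-t_j)G_j+t_jG_k\big]$$

for any two such steps $j\le k$. By (10), $V'(s)\le-C\epsilon(S)S^\gamma[a'(s)+a'(\lambda s)]$ on $[S,\lambda S]$. Integration and (9) give

$$V(\lambda S)\le(1+C\epsilon(S))V(S).$$

When $\epsilon(S)$ is not small, this inequality follows directly from (9). Since $\sum_{i\ge0}\epsilon(\lambda^i)\le C$, we have $V(\lambda^i)\le CV(1)$ whenever $\lambda^{i+1}\le t_n$. Taking the largest such $i$ proves Claim 1.

*Claim 2. For every $k$, we have $\sum_{j\ge k}F_j^2\le Ca_k$.*

We always have $n_j\le Cm_j$, and $n_j\asymp m_j$ if $n_j\ge b/2$. Hence (8) gives $F_j^2\le C(a_j-a_{j+1})$, except possibly when $q<2$ and $n_j<b/2$.

If an exceptional index $j\ge k$ exists, then $a_k\ge a_j\ge cb^2$. Put $a_*=\Psi(-\bar\xi)$. Since $\|p(y)\|\le Cb$ for $\|\bar\xi+y\|\le b$, every $u\in[a_{j+1},a_j]$ satisfies $|u-a_*|\le Cbn_j\le Cb^2$. By (8),

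$$F_j^2\le C(n_j/b)^{q-2}(a_j-a_{j+1})\le C\int_{a_{j+1}}^{a_j}\Big(\frac{|u-a_*|}{b^2}\Big)^{q-2}du .$$

These intervals do not overlap, and $q-2>-1$. The exceptional indices therefore contribute at most $Cb^2\le Ca_k$, which proves Claim 2.

Claim 1 and (8) give $F_j\ge ca_j^{1+1/\gamma}$. By Claim 2, $k\,a_{2k}^{2+2/\gamma}\le Ca_k$. Thus the numbers $u_i=2^{2\alpha i}a_{2^i}$ satisfy $u_{i+1}^{2+2/\gamma}\le Cu_i$, and are bounded by a constant. It follows that $\|y_N\|\le CN^{-\alpha}$. On bounded sets, $J_r^*$ is Hölder continuous of order $\min(1,q-1)=\alpha_r/\alpha$, and the theorem follows. ∎

For the square of the norm, the same argument gives two further estimates.

**Theorem 2.** *Consider a normalized problem in a Hilbert space, with $r=2$.*

*(i) We have $\|x^N-\bar x\|=o(N^{-\alpha})$.*

*(ii) Suppose that (1) is run with data $h^\delta$, where $\|h^\delta-h\|_1\le\delta$ and $0<\delta\le1$. There is a first index $n$ with $\|Tx^n-h^\delta\|_1\le3\delta$, and it satisfies $\|x^n-\bar x\|\le C\delta^\beta$.*

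**Proof.** (i) In this part, constants may depend on the problem. Assume that the process does not stop. We have

$$\tau_k\ge\tau_k\|g_k\|^2=F_k\ge a_k/t_k,\qquad a_{k+1}\le a_k-F_k^2.$$

Hence $a_{k+1}^{-1-2/\gamma}-a_k^{-1-2/\gamma}\ge(t_k^\gamma a_k)^{-2/\gamma}$, which proves (i) if $t_k^\gamma a_k\to0$.

Otherwise $t_k\to\infty$, since $a_k\to0$, and $V$ decreases to a positive limit. Then $a_k\asymp t_k^{-\gamma}$ and $\tau_k\ge F_k\ge ct_k^{-\gamma-1}$. Let $\mathcal K(S)$ be the set of indices $k$ with $[t_k,t_{k+1}]\subset[S,\lambda S]$. It suffices to show that $|\mathcal K(S)|=o(S^{\gamma+2})$, because this implies $k=o(t_k^{\gamma+2})$.

Put $\pi_{jl}=F_j-\langle g_l,y_j\rangle\ge0$. Inequality (11) remains true after subtracting $\sum_{j\le l<k}\tau_l\pi_{jl}$ from its right side. Integrating (10), we get

$$\sum_{j\le l;\ j,l\in\mathcal K(S)}\tau_j\tau_l\pi_{jl}\le S^{1-\gamma}\big(V(S)-V(\lambda S)\big)=o(S^{1-\gamma}).$$

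The sum of the same numbers $\pi_{jl}$, without weights, is therefore $o(S^{\gamma+3})$. On the other hand,

$$\langle g_l,y_{j+1}\rangle\le F_j-\tau_j\langle g_l,g_j\rangle=\tau_j\langle g_j-g_l,g_j\rangle.$$

Thus, for $j<l$ in $\mathcal K(S)$,

$$\pi_{j+1,l}\ge cS^{-\gamma-1}-\tau_j\|g_j-g_l\|.\tag{13}$$

Suppose that $|\mathcal K(S)|\ge\eta S^{\gamma+2}$ for some $\eta>0$ and arbitrarily large $S$. At least half of these indices have $\tau_j\le2\eta^{-1}S^{-\gamma-1}$. By total boundedness of $Z$, a fixed proportion of those have their vectors $g_j$ within $c\eta/4$ of one another, with $c$ as in (13). Summing (13) over the pairs in this group gives at least a positive multiple of $S^{\gamma+3}$, a contradiction.

(ii) The inclusions (5) remain valid. Now $\rho_k=\|Tx^k-h^\delta\|_1$ and $\langle g_k,y_k\rangle\ge\rho_k-\delta$. As long as $\rho_k>3\delta$, we have $g_k\ne0$ and

$$\tau_k\ge3\delta,\qquad G_k=2\langle g_k,y_k\rangle-\rho_k\ge\rho_k-2\delta\ge\delta,\qquad\|Ty_k\|_1\le G_k+3\delta.$$

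So $n$ is finite and $a(s)\ge\delta(t_n-s)$. The argument for (11) bounds the right side of (10) by $3\delta t_k\le3\lambda\delta s$. By (9), there is an absolute constant $C_1$ with

$$\delta(t_n-s)\le a(s)\le C_1(s^{-\gamma}+\delta s),\qquad1\le s\le t_n/\lambda.$$

Take $s=t_n/(2C_1+2)$ if this number is at least $1$. In either case, $t_n\le C\delta^{-1/(\gamma+1)}$. Finally,

$$a_n\le t_n\|Ty_n\|_1\le4\delta t_n\le C\delta^{2\beta}.\qquad∎$$

## 3 Constructing slowly solved equations

We now show that Theorem 2(i) cannot be improved. As in [8], [10] and [11], we prescribe a trajectory first and then make the algorithm follow it. Our trajectory is obtained from an explicit positive definite function. It is slowed down by long oscillations between pairs of nearby lines, and then encoded in the signs of smooth residuals.

**Theorem 3.** *Let $\eta_N>0$ and $\liminf_{N\to\infty}\eta_N=0$. There is an equation*

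$$\int_0^1 k(\omega,t)x(t)\,dt=h(\omega),\qquad\omega\in[0,1],$$

*with $k\in C^\infty([0,1]^2)$, and a solution $\bar x$ satisfying (2) for $X=L^2[0,1]$, $r=2$ and $x^0=0$, such that*

$$\|x^N-\bar x\|=N^{-\alpha+o(1)}\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{\|x^N-\bar x\|}{\eta_NN^{-\alpha}}=\infty .$$

**Proof.** Let $(v_l)$ be an infinite sequence in a Hilbert space $H$, with $\sum\|v_l\|<\infty$. Call a finite or infinite sequence $(z_n)$ an *orbit* of $(v_l)$ if each step $z_n\to z_{n+1}$ has the following properties for some index $l(n)$:

(a) $F_n:=\langle v_{l(n)},z_n\rangle>0$, and $\langle v_l,z_n\rangle=0$ for $l\ne l(n)$;

(b) $z_n-z_{n+1}=\tau_n\sum_l m_{nl}v_l$, where $\tau_n>0$, $m_{n,l(n)}=1$, and $|m_{nl}|<1$ for $l\ne l(n)$;

(c) $\langle z_n-z_{n+1},z_{n+1}\rangle=0$.

With a sufficiently large absolute constant $j_0$, put

$$\Delta_j=(j+j_0)^{-2/3},\qquad u_j=\sum_{i<j}\Delta_i,\qquad\theta_j=e^{u_j}\qquad(j\ge0).$$

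Then $\Delta_j\le L:=\log\lambda<1/4$, $\sum\Delta_j^2<\infty$, and $\log\theta_j\sim3j^{1/3}$.

*Claim 3. Let $\sigma_j\ge0$ and $\sum\sigma_j\le1$. In a separable Hilbert space there is a system $(v_l)=(v_0^-,v_0^+,v_1^-,v_1^+,\dots)$ with*

$$\|v_j^\pm\|\le C(\sigma_j+\theta_j^{-1}),\tag{14}$$

*and an infinite orbit such that $z_0=\sum w_lv_l$ with $|w_l|\le1$, and*

$$\|z_n\|\ge c\,\theta_j^{-\gamma/2}\qquad\text{whenever }n\le\sigma_j^3\theta_j^{\gamma+2}.\tag{15}$$

*The constants are absolute.*

Put $\kappa=1+\gamma/2$, and let $\phi$ be the even function given by

$$\phi(u)=\begin{cases}e^{\gamma u/2}(1+\gamma-\gamma e^u),&0\le u\le L,\\ \gamma e^{-\kappa u},&u\ge L.\end{cases}$$

By (3) and (4), $\phi$ is continuously differentiable at $L$. Since $\phi'(0+)=-\gamma/2$, the distribution $\kappa^2\phi-\phi''$ is the sum of a mass $\gamma$ at $0$ and the function $(1+\gamma)^2e^{\gamma|u|/2}\mathbf 1_{|u|<L}$. Thus

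$$(\kappa^2+\omega^2)\hat\phi(\omega)=\gamma+2(1+\gamma)^2\int_0^Le^{\gamma u/2}\cos(\omega u)\,du\ge\frac15.\tag{16}$$

Indeed, $\int_0^L\cos(\omega u)\,du\ge-L/\pi$ and $\int_0^L(e^{\gamma u/2}-1)\,du\le0.08L$. So the integral in (16) is at least $-0.1$, and $1.15-0.2(2.16)^2>1/5$.

Regard $L^2(\hat\phi\,d\omega/2\pi)$ as a real Hilbert space. Its unit vectors $E_j=e^{\mathrm iu_j\omega}$ satisfy $\langle E_i,E_j\rangle=\phi(u_i-u_j)$. Let $\chi$ be the tent function of height $1$ supported on $[u_j-\Delta_j,u_j+\Delta_j]$. For a finite real combination $\sum c_iE_i$, Fourier inversion, the Cauchy–Schwarz inequality and (16) give

$$c_j^2=\Big|\sum_ic_i\chi(u_i)\Big|^2\le5\Big\|\sum_ic_iE_i\Big\|^2\int(\kappa^2\chi^2+\chi'^2)\le\frac C{\Delta_j}\Big\|\sum_ic_iE_i\Big\|^2.$$

Hence the closed span of the $E_j$ contains biorthogonal vectors $E_j^*$ with $\|E_j^*\|\le C\Delta_j^{-1/2}$.

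Let $H$ be the orthogonal sum of this span and a space with orthonormal basis $(e_j)$. Define $\varepsilon_j$ by $1/\varepsilon_j=1/\Delta_j+\sigma_j\theta_j^\kappa$, and put

$$A_j^\pm=\theta_j^{-\gamma/2}(E_j\pm\varepsilon_je_j),\qquad P_j^\pm=\frac{\theta_j^{\gamma+1}}{\gamma}A_j^\pm,\qquad v_j^\pm=\frac\gamma2\theta_j^{-\kappa}\Big(E_j^*\pm\frac{e_j}{\varepsilon_j}\Big).$$

Then (14) holds. The systems $(P_l)$ and $(v_l)$ are biorthogonal, and $(P_l)$ has dense span. Consequently,

$$d=\sum_l\langle d,P_l\rangle v_l\quad\text{whenever these coefficients are bounded.}\tag{17}$$

For signs $a,b\in\{-1,1\}$, we have

$$\langle A_i^a,P_j^b\rangle=\Gamma(\theta_i,\theta_j)+\mathbf 1_{i=j}\,ab\,\varepsilon_j^2\theta_j/\gamma,\tag{18}$$

where

$$\Gamma(s,t)=\begin{cases}s,&s\le t/\lambda,\\ \gamma^{-1}s^{-\gamma}t^{\gamma+1}(1+\gamma-\gamma t/s),&t/\lambda\le s\le t,\\ (1+1/\gamma)t-s,&t\le s\le\lambda t,\\ t^{\gamma+2}s^{-\gamma-1},&\lambda t\le s.\end{cases}$$

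In the second range, with $v=t/s$, we find $\partial_s\Gamma=(\gamma+1)v^{\gamma+1}(v-1)$ and $\partial_t\Gamma=(\gamma+2)v^\gamma(\lambda-v)$. Using (3), we see that $\Gamma$ is nondecreasing in $t$, that $0<\Gamma(s,t)\le s$ and $\Gamma(s,s)=s/\gamma$, and that

$$0\le\partial_s\Gamma\le1\quad(s<t),\qquad-1\le\partial_s\Gamma\le0\quad(s>t).\tag{19}$$

Let $M_j=1+\lfloor\sigma_j/\varepsilon_j^2\rfloor$. Form a list whose $j$-th block consists of the pair $A_j^-,A_j^+$ repeated $M_j$ times. Start from $z_0=A_0^-$, and obtain each following $z_n$ by orthogonal projection onto the line through the next vector in the list.

The projection factors computed below are positive, so (a) and (c) hold. By (17), condition (b) says that $\langle z_n-z_{n+1},P_l\rangle$ is positive for $l=l(n)$ and strictly smaller in absolute value for every other $l$. There are two kinds of steps.

*Case 1: a step inside a block.* The projection of $A_j^\pm$ is $\frac{1-\varepsilon_j^2}{1+\varepsilon_j^2}A_j^\mp$. The difference is a positive multiple of $d=\theta_j^{-\gamma/2}(E_j\pm e_j/\varepsilon_j)$. We have $\langle d,P_j^\pm\rangle=2\theta_j/\gamma$ and $\langle d,P_j^\mp\rangle=0$. All other coefficients have the form $\Gamma(\theta_j,\theta_i)\in(0,\theta_j]$. Since $\gamma<2$, condition (b) holds.

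*Case 2: a step from block $i$ to block $i+1$.* The projection of $A_i^+$ is $p_iA_{i+1}^-$, where

$$p_i=\frac{e^{\gamma\Delta_i}(1+\gamma-\gamma e^{\Delta_i})}{1+\varepsilon_{i+1}^2},\qquad0<1-p_i\le C\Delta_i^2,$$

with $C$ independent of $j_0$. Let $d=A_i^+-p_iA_{i+1}^-$ and $\ell=\theta_{i+1}-\theta_i$. We choose $j_0$ so large that, for every $i$, we have $p_i\ge1/2$, $(1-p_i)\theta_{i+1}\le\ell$ and $2\Delta_{i+1}^2\theta_{i+1}\le\ell$. Put

$$D_j=\big[\Gamma(\theta_i,\theta_j)-\Gamma(\theta_{i+1},\theta_j)\big]+(1-p_i)\Gamma(\theta_{i+1},\theta_j).$$

The bracket equals $\ell$ for $j=i$. By (19), it lies in $[0,\ell]$ for $j<i$, and in $[-\ell,0]$ for $j>i$. Since $\Gamma$ is nondecreasing in its second variable, it follows that

$$D_i>\ell,\qquad0<D_j\le D_i\quad(j<i),\qquad|D_j|\le\ell\quad(j>i).$$

By (18), $\langle d,P_j^\pm\rangle=D_j$ for $j\ne i,i+1$. The remaining coefficients are

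$$\langle d,P_i^\pm\rangle=D_i\pm\frac{\varepsilon_i^2\theta_i}\gamma,\qquad\langle d,P_{i+1}^-\rangle=0,\qquad\langle d,P_{i+1}^+\rangle=\frac{2p_i\varepsilon_{i+1}^2\theta_{i+1}}\gamma\le\ell.$$

Thus $\langle d,P_i^+\rangle$ strictly dominates all the others, and (b) holds.

The product of all the projection factors is bounded below by a positive absolute constant, because $\sum M_j\varepsilon_j^2\le1+\sum\Delta_j^2$. Therefore

$$\|z_n\|\asymp\theta_j^{-\gamma/2},\qquad F_n\asymp\theta_j^{-\gamma-1}\qquad\text{throughout block }j.\tag{20}$$

Since $\|z_n\|$ decreases and $M_j>\sigma_j^3\theta_j^{\gamma+2}$, we get (15). Finally, (18) gives $|\langle z_0,P_l\rangle|\le\max\{1,(1+\varepsilon_0^2)/\gamma\}=1$. This establishes Claim 3.

Along an orbit, most of the residuals $\langle v_l,z_n\rangle$ vanish, and (b) assigns them fractional "signs" $m_{nl}$. The next claim replaces these by actual signs.

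*Claim 4. For every orbit of a system $(v_l)$ in $H$, there are a Bochner integrable $K:[0,1]\to H\oplus\ell^2$ and vectors $\zeta_n\in\ell^2$ with the following properties.*

*(i) The points $x^n=z_n+\zeta_n$ follow (1) with $r=2$ and $h=0$, and $Tx^n\ne0$ almost everywhere at each step of the orbit. If the orbit is finite, the last $\zeta_n$ is $0$.*

*(ii) We have $\int\|K\|\le1+\sum\|v_l\|$, and $\|Tz\|_1=\sum|\langle v_l,z\rangle|$ for $z\in H$.*

*(iii) If $z=\sum w_lv_l$ with $|w_l|\le1$, then $z+\zeta_0=T^*w$ for some $w$ with $\|w\|_\infty\le2$.*

*(iv) If a rearrangement of $(\|v_l\|)$ decays faster than every power of $l$, then $K$ can be taken $C^\infty$, vanishing with all derivatives at $0$ and $1$.*

We use the following theorem of Stromquist and Woodall [14]. Given finitely many nonatomic probability measures on an interval and $m\in[0,1]$, some finite union of subintervals has measure $m$ for each of them.

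Number the system by $l\ge1$, using the rearrangement in (iv) when there is one, and let $I_l=(1/(l+1),1/l)$. Fix $\psi\in C^\infty(\mathbb R)$ of integral $1$ which is positive on $(0,1)$, zero elsewhere, and symmetric about $1/2$. Let $\varrho$ be the positive multiple of $(\omega-1/2)\psi(\omega)$ with $\int|\varrho|=1$. Denote by $\psi_l$ and $\varrho_l$ their affine copies on $I_l$, normalized in $L^1$. The open halves of the intervals $I_l$ are the *cells of level $-1$*.

For each step $n$ we construct cells of level $n$, a function $s_n$ equal to $1$ or $-1$ on each of them, and $Y_n\in C^\infty(\mathbb R)$ supported in $[0,1]$. They will be such that

$$U_n:=Y_n+\tfrac12F_n\psi_{l(n)}$$

has the strict sign $s_n$ on every cell of level $n$.

On $I_{l(n)}$, keep the old cells and put $s_n=1$, $Y_n=0$. Now let $Q\subset I_l$, $l\ne l(n)$, be a cell of level $n-1$. Each of the functions $\psi_l,\varrho_l,Y_0,\dots,Y_{n-1}$ has constant sign on $Q$, possibly zero. By the quoted theorem, we can split $Q$ into finitely many new cells and choose $s_n$ so that

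$$\int_Qs_n\varphi=m_{nl}\int_Q\varphi\qquad\text{for }\varphi=\psi_l,\varrho_l,Y_0,\dots,Y_{n-1}.\tag{21}$$

Both signs occur in $Q$, since $|m_{nl}|<1$. On each new cell, let $Y_n$ be a constant of sign $s_n$, times an affine copy of $\psi$ on that cell, times $\prod_{i<n}U_i^2$. Choose the constants so that $\int_QY_n=0$. Then scale them down, separately for each $Q$, so that the sum over all cells converges in every $C^d$ norm and

$$|Y_n|\le4^{-n}|U_i|\qquad(i<n).\tag{22}$$

Put $c_n=(\tau_n\|Y_n\|_1)^{1/2}$. Multiplying $Y_n$ by a small positive number multiplies both $c_n$ and $Y_n/c_n$ by its square root. Before passing to the next step, we may therefore also arrange that $c_n\le c_{n-1}/2$ if $n\ge1$, and

$$\|Y_n/c_n\|_{C^n}+4c_n\|\varrho_{l(n)}\|_{C^n}\le2^{-n-1},\qquad4c_n^2|\varrho_{l(n)}|\le F_n\psi_{l(n)}.\tag{23}$$

Let $(b_n)$ be the standard basis of $\ell^2$. With sums running over the steps of the orbit, define

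$$\zeta_n=\sum_{i\ge n}c_ib_i,\qquad\zeta_n^*=\frac{b_n}{c_n}-\frac{b_{n-1}}{c_{n-1}},$$

omitting the last term when $n=0$. These two systems are biorthogonal, $\|\zeta_n\|^2\le2c_n^2$, and $\|\zeta_n\|^2\|\zeta_n^*\|\le4c_n$. Set

$$K=\sum_l\psi_lv_l+\sum_n\frac{Y_n}{c_n}b_n+\sum_n\|\zeta_n\|^2\varrho_{l(n)}\zeta_n^*.$$

Properties (ii) and (iv) follow from (23) and the bound $\|\psi_l\|_{C^d}\le C_dl^{2d+2}$. Next,

$$Tx^n=U_n+\sum_{i>n}Y_i+\Big(\tfrac12F_n\psi_{l(n)}+\|\zeta_n\|^2\varrho_{l(n)}\Big).$$

By (22), the middle sum has absolute value at most $|U_n|/3$. By (23), the last term is nonnegative, and it vanishes outside $I_{l(n)}$. Hence $\operatorname{sign}Tx^n=s_n$ almost everywhere.

By (21), we have $\int s_n\psi_l=m_{nl}$, $\int s_n\varrho_l=0$, and $\int s_nY_i=0$ for $i<n$. The last equality also holds for $i>n$, since $Y_i$ has integral zero on each cell of level $i-1$. Therefore

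$$T^*s_n=\sum_lm_{nl}v_l+\frac{c_n}{\tau_n}b_n=\frac{x^n-x^{n+1}}{\tau_n}.$$

This vector is orthogonal to $x^{n+1}$ by (c), which proves (i). For (iii), take $w=w_l+\operatorname{sign}\varrho_l$ on $I_l$. Then

$$T^*w=z+\sum_n\|\zeta_n\|^2\zeta_n^*=z+\zeta_0.$$

Claim 4 is proved.

We now complete the proof of the theorem. Choose increasing integers $N_i$, $i\ge2$, with $\eta_{N_i}\le8^{-i}$. Let $j_i$ be the least $j$ with $\theta_j^{\gamma+2}\ge8^iN_i$. These indices are distinct, because $(\theta_{j+1}/\theta_j)^{\gamma+2}\le\gamma+1$. Apply Claims 3 and 4 with

$$\sigma_j=c_*e^{-j^{1/4}}+\sum_{i\ge2}2^{-i}\mathbf 1_{j=j_i},$$

where $c_*>0$ is small enough that $\sum\sigma_j\le1$. The resulting problem satisfies (2) with solution $0$, and $\|x^N\|\ge\|z_N\|$.

By (15), $\|x^{N_i}\|\ge c(8^iN_i)^{-\alpha}$, which gives the asserted upper limit. For arbitrary $N$, take the least $j$ with $c_*^3e^{-3j^{1/4}}\theta_j^{\gamma+2}\ge N$. Since $\log\theta_j\sim3j^{1/3}$, we have $\theta_j^{\gamma+2}=N^{1+o(1)}$. Thus (15) and Theorem 1 give $\|x^N\|=N^{-\alpha+o(1)}$.

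By (14), only $O(\log^4(1/\epsilon))$ of the norms $\|v_l\|$ exceed a small $\epsilon$. So Claim 4(iv) applies. Expand $K=\sum_i\varphi_iK_i$ in the real trigonometric basis $(\varphi_i)$. The norms $\|K_i\|$ decay faster than every power of $i$.

The Gram–Schmidt process gives a linear isometry $S$ from the closed span of the $K_i$ into $L^2[0,1]$, with $SK_i\in\operatorname{span}(\varphi_0,\dots,\varphi_i)$. The domain of $S$ contains all the iterates, and the kernel

$$k(\omega,t)=\sum_i\varphi_i(\omega)(SK_i)(t)$$

is $C^\infty$ on the square. Translating the iterates and the solution by $-Sx^0$ gives the required equation. ∎

## 4 Applications

The construction has two further consequences. The first is that the freedom allowed in [2] in choosing the space and the power of its norm cannot produce a better worst case exponent.

**Theorem 4.** *Let $X$ be an infinite dimensional uniformly convex and smooth Banach space, and let $r\in(1,\infty)$. Then $W_N(X,r)\ge cN^{-\alpha_r}$ for all $N\geq1$, where $c>0$ depends only on $r$.*

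**Proof.** Fix $N$, and let $j$ be the least index with $\theta_j^{\gamma+2}\ge N$. Apply Claims 3 and 4 with $\sigma_j=1$ and all other $\sigma_i=0$. After scaling by absolute constants, we obtain a normalized problem in a separable Hilbert space $H_1$, with $r=2$, kernel $K$ and solution $0$. Its iterates $y_{n+1}=y_n-\tau_ng_n$ satisfy

$$\|y_N\|\ge cN^{-\alpha},\qquad Ty_n\ne0\text{ almost everywhere, for every }n.$$

Let $H_2=H_1\oplus\mathbb Re$ with $\|e\|=1$. Put $\bar\xi=e$ if $r<2$, and $\bar\xi=0$ if $r\ge2$.

By Dvoretzky's theorem [4], $X^*$ contains subspaces of every finite dimension which are arbitrarily close to Euclidean. Compose such embeddings with orthogonal projections of finite rank. This gives linear contractions $Q_d:H_2\to X^*$ such that $\|Q_d\xi\|_*\to\|\xi\|$ for every $\xi$. Define

$$\Phi_d(\xi)=Q_d^*J_r^*(Q_d\xi),\qquad\Phi(\xi)=\|\xi\|^{q-2}\xi,\quad\Phi(0)=0.$$

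Each $\Phi_d$ is monotone, $\|\Phi_d(\xi)\|\le\|\xi\|^{q-1}$, and $\langle\Phi_d(\xi),\xi\rangle=\|Q_d\xi\|_*^q$. Expanding the square of the distance, we deduce that

$$\xi_d\to\xi\quad\Longrightarrow\quad\Phi_d(\xi_d)\to\Phi(\xi).\tag{24}$$

Consider in $X$ the problem with kernel $Q_dK$, solution $\bar x_d=J_r^*Q_d\bar\xi$, and initial point $x_d^0=J_r^*Q_d(\bar\xi+y_0)$. It is normalized. We show by induction on $n$ that

$$J_rx_d^n=Q_d\xi_d^n\quad\text{with}\quad\xi_d^n\to\bar\xi+y_n\quad(d\to\infty).$$

This is clear for $n=0$. Assume it for $n$. By (24), and because $K$ is orthogonal to $e$, the residuals

$$\langle K(\cdot),\Phi_d(\xi_d^n)-\Phi_d(\bar\xi)\rangle$$

converge pointwise to a positive multiple of $Ty_n$. Their signs therefore converge almost everywhere. By dominated convergence, the search direction is $Q_dg_d^n$ with $g_d^n\to g_n$. The step size is a zero of the nonincreasing function

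$$\tau\mapsto\langle g_d^n,\Phi_d(\xi_d^n-\tau g_d^n)-\Phi_d(\bar\xi)\rangle.$$

Its pointwise limit $\|\bar\xi+y_n-\tau g_n\|^{q-2}\langle g_n,y_n-\tau g_n\rangle$ is positive for $\tau<\tau_n$ and negative for $\tau>\tau_n$. So the step sizes tend to $\tau_n$, which completes the induction.

Since $Q_d^*$ is a contraction, we conclude that

$$W_N(X,r)\ge\|\Phi(\bar\xi+y_N)-\Phi(\bar\xi)\|\ge\|\bar\xi+y_N\|^{q-2}\|y_N\|.$$

The right side is at least $\|y_N\|$ for $r<2$, and equals $\|y_N\|^{1/(r-1)}$ for $r\ge2$. ∎

Combining Theorems 1 and 4, we obtain the exact order.

**Corollary 1.** *In an infinite dimensional Hilbert space $X$, we have $W_N(X,r)\asymp N^{-\alpha/\max(1,r-1)}$ for every $r\in(1,\infty)$.*

The second application shows that no other stopping rule improves the order in Theorem 2(ii), even a rule which knows the solution.

**Theorem 5.** *Let $X=\ell^2$ and $r=2$. For each $\delta\in(0,1]$, there are a normalized problem and data $h^\delta$ with $\|h^\delta-h\|_1\le\delta$ such that the iterates computed from $h^\delta$ satisfy*

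$$\inf_{n\ge0}\|x^n-\bar x\|\ge c\,\delta^\beta,$$

*where $c>0$ is an absolute constant.*

**Proof.** Take the orbit of Claim 3 with all $\sigma_j=0$. Each line is visited once, so we may number the system so that $l(n)=n$ and $z_n=F_nP_n$. The numbers $F_n$ decrease strictly to $0$, because $\theta_j\uparrow\infty$ and all the projection factors are smaller than $1$. By (20), $F_{n+1}\asymp F_n$ and $\|z_n\|\asymp F_n^\beta$. Choose $N$ with $c\delta\le2F_N\le\delta$.

Adjoin a unit vector $e$ orthogonal to $H$. For $R\ge1$, add to the system the vector

$$v_*=2F_N\Big(\frac eR-\sum_{l\le N}\frac{v_l}{F_l}\Big),\qquad\|v_*\|\le C.$$

We check that, for large $R$, the sequence $z_0+Re,\dots,z_N+Re,\,0$ is an orbit of the enlarged system. All its terms are orthogonal to $v_*$, so only condition (b) at the last step needs verification. By (17),

$$z_N+Re=\sum_l\Big(\langle z_N,P_l\rangle+\frac{R^2}{F_l}\mathbf 1_{l\le N}\Big)v_l+\frac{R^2}{2F_N}v_*.$$

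The numbers $\langle z_N,P_l\rangle$ are bounded, by (18). For large $R$, the coefficient of $v_N$ therefore strictly dominates all the others in absolute value, as required.

Apply Claim 4 to this orbit, and put $\bar x=Re$, $h=T\bar x$ and $h^\delta=0$. Then $\|h-h^\delta\|_1=2F_N\le\delta$, and $x^0-\bar x=z_0+\zeta_0=T^*w$ with $\|w\|_\infty\le2$.

For $n\le N$, the error is at least $\|z_N\|\ge c\delta^\beta$. For $n>N$, we have $x^n=0$ and the error is $R\ge1$. Finally, translate $\bar x$ to the origin and normalize by absolute factors. These operations do not increase the noise. ∎

**Remarks.** (i) Theorems 2(i) and 3 describe all the rates valid in Hilbert spaces for $r=2$. A positive sequence $(\omega_N)$ satisfies $\|x^N-\bar x\|=O(\omega_N)$ for every problem with (2) if and only if $\liminf N^\alpha\omega_N>0$. Restricting attention to $C^\infty$ Fredholm kernels does not change this answer.

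(ii) The slow convergence is caused by the method. In Theorem 3, $T$ is bounded from $L^2$ to $L^2$ and $w\in L^2$, so the classical Landweber iteration has error $O(N^{-1/2})$ on the same equation (see [5, Chapter 6]). Likewise, in Theorem 5, any two points of $x^0+Z$ which fit the noisy data to within $\delta$ satisfy $\|x-x'\|^2\le2\|T(x-x')\|_1\le4\delta$. The data thus determine the solution to within $2\delta^{1/2}$.

(iii) The equations in Theorems 4 and 5 depend on $N$ and $\delta$, respectively. Outside Hilbert spaces we have proved only a lower bound. We do not know the exact order of $W_N(L^p,r)$ for $p\ne2$, nor whether Theorem 3 holds with a real analytic kernel.
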